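\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Run}{\mathsf{Run}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gradient dominance with a two-sided gradient bound:\\
the dimension-free cost of the linear phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Under a saturated Polyak--\L{}ojasiewicz (P\L{}) inequality, gradient descent may
pass through a long phase in which the loss falls only linearly in time. Sontag
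showed that a reparametrization of the loss removes this phase from the gradient
flow. We determine how much of it an algorithm can remove. Let $f$ have an
$L$-Lipschitz gradient and satisfy
$\alpha(f-f^*)\le\|\nabla f\|\le K\alpha(f-f^*)$, where $\alpha$ belongs to a
family of regular comparison functions that runs from the saturated to the global
P\L{} case. If $h_0$ is the initial gap and $N=Lh_0/\alpha(h_0)^2$, gradient
descent halves the gap in $O(N)$ steps. Assume that $K$ exceeds a universal
constant, and that $L$ exceeds a universal multiple of $K^2$ times the local P\L{}
constant. We prove that the dimension-free randomized query complexity of halving
the gap is, up to constant factors,
\[
  N\exp\bigl(-\Theta(\sqrt{\log N}/K)\bigr).
\]
In particular, for every fixed $K$ above that constant the cost is $N^{1-o(1)}$.
No algorithm gains a power of $N$, even though the gradient norm is determined by
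the loss up to a constant factor. The hard functions are $C^\infty$ with a single,
nondegenerate, critical point. The same law governs the search for
$\varepsilon$-stationary points of $L$-smooth, $K\varepsilon$-Lipschitz functions
with initial gap $\Delta$, when $K$ is above a universal constant and
$N=L\Delta/\varepsilon^2$ is above a universal multiple of $K^2$.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Why ask about the linear phase?}

Write $h=f-f^*$ for the gap of a loss $f$ with infimum $f^*$. The global P\L{}
inequality $\|\nabla f\|^2\ge2\mu h$ of \cite{Polyak} cannot hold for a loss that
is unbounded but has a bounded gradient. Logistic regression is such a loss, and
the scalar continuous-time LQR cost behaves in this way at high gain. The
substitute proposed in \cite{S25} is the saturated inequality
\[
  \|\nabla f\|^2\ \ge\ \frac{a\,h}{b+h}\qquad(a,b>0).
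\]
With a bounded gradient, it produces a \emph{linear phase}: the loss decreases at
a roughly constant speed until $h$ is of order $b$, and exponentially from then on.

Sontag \cite{S26}, building on Boumal, Criscitiello and Rebjock \cite{BCR}, proved
that this phase leaves no trace in the shape of the landscape. A smooth function
on $\R^d$ of this kind equals $f^*+\|\phi\|^2$ for a submersion $\phi$, and an
increasing function of it, such as $h+h^2$, is globally P\L{}
\cite[Theorem 4.3 and Example 6.6]{S26}. So a change of clock makes the gradient
flow converge exponentially from the start.

An algorithm, however, pays for gradient evaluations and not for time. Can it skip
the linear phase? For convex losses, Nesterov's method replaces its length $N$ by
$O(\sqrt N)$. For nonconvex losses the standard lower bound does not answer the
question, because its hard function has gradients as large as $\sqrt N$ times
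their guaranteed size. In the situation that motivates saturation, that ratio is
a constant.

There is also a geometric reason to expect a large gain. If the gradient norm stays
between two constants, then every gradient trajectory has length comparable to the
distance between its ends. Such a curve is nearly straight at most places and
scales, which invites extrapolation. We show that extrapolation does help, but by
less than any power of $N$, and that no other method does better.

\subsection{Setting}

Norms are Euclidean. The letters $c,C$ denote positive universal constants that
may change from line to line. As in \cite{S26}, a function $\alpha$ with
$\|\nabla f\|\ge\alpha(h)$ is a \emph{witness} for $f$, and
$\Psi(h)=\int_0^h ds/\alpha(s)$ is its desingularizer.

\begin{defn}[Regular witness]\label{def:regular}
A function $\alpha\colon[0,\infty)\to[0,\infty)$ is \emph{regular} if $\alpha^2$ is
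$C^\infty$, $\alpha(0)=0$, $2\mu:=(\alpha^2)'(0)>0$, and
$0\le s\alpha'(s)\le\alpha(s)/2$ for all $s>0$.
\end{defn}

Both $\sqrt{as/(b+s)}$ and $\sqrt{2\mu s}$ are regular, as are intermediate laws
such as $\sqrt s\,(1+s)^{-p}$ with $0\le p\le\frac12$.

\begin{defn}[The problem]\label{def:problem}
Given a regular $\alpha$ and $K\ge1$, $L>0$, $h_0>0$, consider the $C^1$ functions
$f\colon\R^d\to\R$, in all dimensions $d$, that are bounded below, have an
$L$-Lipschitz gradient, and satisfy $h(0)=h_0$ and
\begin{equation}\label{eq:pinch}
  \alpha(h(z))\ \le\ \|\nabla f(z)\|\ \le\ K\,\alpha(h(z))
  \qquad\text{for all }z .
\end{equation}
A randomized algorithm knows these parameters and queries $(f,\nabla f)$ at points
of its choice. Its cost on $f$ is the expected number of queries up to and
including the first one at which $h\le h_0/2$. Let $T$ be the infimum, over
algorithms, of the worst-case cost, and put
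\[
  N\ :=\ \frac{L\,h_0}{\alpha(h_0)^2}.
\]
\end{defn}

Gradient descent shows that $T=O(N)$. A function with a bounded, Lipschitz gradient
that satisfies the saturated inequality also satisfies \eqref{eq:pinch} for some
$K$, since $\|\nabla f\|^2\le2Lh$.

\subsection{Summary of what we claim}

\begin{thm}\label{thm:main}
There are universal constants $c,C,K_0>0$ such that, for every regular $\alpha$,
every $h_0>0$, every $K\ge K_0$ and every $L\ge CK^2\mu$,
\[
  c\,N\exp\Bigl(-C\frac{\sqrt{\log N}}{K}\Bigr)\ \le\ T\ \le\
  C\,N\exp\Bigl(-c\frac{\sqrt{\log N}}{K}\Bigr).
\]
The upper bound uses only the directions of the gradients. The lower bound holds
even if each query reveals the germ of $f$ at the queried point. It is attained
on $C^\infty$ functions in dimension $O(N^4)$ that have exactly one critical point,
a nondegenerate minimizer.
\end{thm}

The main content is the lower bound for \emph{fixed} $K\ge K_0$, where it reads
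$T\ge N^{1-o(1)}$. The upper bound, whose proof is short, shows that the unusual
correction factor is real. Notice that, within its range, the estimate sees the
witness only through $N$. By \cite[Theorem 4.1]{S26}, each hard function is an
exact quadratic in suitable global coordinates, so the normal form does not in
itself make a loss cheaper to minimize.

Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:entropy}
constructs the function on which the lower bound rests, and
Section~\ref{sec:lower} turns it into a hard instance.
Section~\ref{sec:consequences} draws the consequences for the linear phase, for
globally P\L{} functions and for stationary points.

\subsection{Relation to earlier work}

Carmon, Duchi, Hinder and Sidford \cite{CDHS} proved that finding an
$\varepsilon$-stationary point of an $L$-smooth function takes order
$L\Delta/\varepsilon^2$ queries. Their chain of $n$ links has Lipschitz constant of
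order $\varepsilon\sqrt n$. Under a gradient bound $K\varepsilon$, it therefore
gives a lower bound of order $\min\{N,K^2\}$, which is a constant when $K$ is
fixed. Yue, Fang and Lin \cite{YFL} proved that gradient descent is optimal among
deterministic methods under the global P\L{} inequality, and Masiha, Kiyavash and
Thiran \cite{MKT} treat power-law witnesses. Neither keeps the ratio in
\eqref{eq:pinch} bounded. Upper P\L{} bounds appear among the conditions compared
in \cite{GE}, and acceleration under an additional aiming condition is studied in
\cite{Hermant}. The lower bounds of \cite{KS} for Lipschitz functions concern the
nonsmooth case.

Several ideas used below are borrowed. Revealing one coordinate per query and
hiding the others by a random rotation is the method of \cite{WS,CDHS}. That a
curve of bounded length is flat at most scales, in a square-summable sense, is the
principle behind Jones's work \cite{Jones}. Switching off a multiscale sum when its
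square function becomes large is the stopping-time device of Burkholder and Gundy
\cite{BG}. Dyadic recursions \cite{AP} and recursive coin flips \cite{Rand} have
been used to accelerate gradient descent on convex functions.

\section{The upper bound: random doubling}\label{sec:upper}

We first record some properties of regular witnesses. Such an $\alpha$ is
nondecreasing, and $\alpha(s)^2/s$ is nonincreasing and at most $2\mu$. Hence
$N\ge L/(2\mu)$, the function $\Psi$ is a concave bijection of $[0,\infty)$, and
\begin{equation}\label{eq:Psi}
  h/\alpha(h)\ \le\ \Psi(h)\ \le\ 2h/\alpha(h).
\end{equation}

Fix a step length $\tau>0$ and a probability $\delta$. The procedure $\Run_0(z)$
queries $z$ and returns $z-\tau\nabla f(z)/\|\nabla f(z)\|$, or $z$ itself if the
gradient vanishes. The procedure $\Run_{j+1}(z)$ computes $z'=\Run_j(z)$ and then
tosses a coin:
\begin{itemize}
\item with probability $1-\delta$, it returns $\Run_j(z')$;
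\item with probability $\delta$, it skips that second call and returns $2z'-z$.
\end{itemize}
Thus $\Run_j$ moves the point by at most $2^j\tau$, and makes $(2-\delta)^j$
queries on average.

\begin{prop}\label{prop:upper}
Let $V\colon\R^d\to[0,\infty)$ be $K$-Lipschitz, with $K\ge1$, and let
$Z\subseteq\R^d$. Suppose that $V(\Run_0(z))\le V(z)-\tau/2$ for all $z\notin Z$,
and that $V(0)\le N'\tau$ with $N'\ge1$. Take $J=\lceil\log_2(16N')\rceil$ and
$\delta=1/(9K\sqrt J)$. Then independent repetitions of $\Run_J(0)$ query a point of
$Z$ after at most $128N'\exp(-\sqrt{\log N'}/(18K))$ queries on average.
\end{prop}

\begin{proof}
Say that a call \emph{hits} if it queries a point of $Z$, and give such a call the
score $X=2$. If a call of $\Run_j$ goes from $z$ to $z^+$ without hitting, put
\[
  v=\frac{z^+-z}{2^j\tau},\qquad
  D=\min\Bigl\{1,\frac{V(z)-V(z^+)}{2^{j-1}\tau}\Bigr\},\qquad
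  X=D-\tfrac14\|v\|^2 .
\]
Then $\|v\|\le1$ and $-2K-\frac14\le X\le1$. We claim that
$\Ex X\ge\frac34-8j\delta^2K^2$ from every starting point. This is clear for $j=0$.

For the induction step, imagine that the second call is carried out even when it
is skipped. Let $X_1,X_2$ be the scores of the two calls and $\bar X$ their mean.
It suffices to show that the average of $X$ over the coin is at least
$\bar X-8\delta^2K^2$.

If the first call hits, then $X=2\ge\bar X$. If only the second one hits, the
average is at least $2-\delta(2K+\frac94)\ge\frac32\ge\bar X$. Suppose that neither
hits, and let $\rho=\|v_1-v_2\|$. Without the skip, $D\ge(D_1+D_2)/2$ and
$v=(v_1+v_2)/2$, so the parallelogram law gives $X\ge\bar X+\rho^2/16$. With the
skip, the endpoint is moved by $2^j\tau\rho$, so $D\ge(D_1+D_2)/2-K\rho$. Also
$\|v\|^2=\|v_1\|^2\le(\|v_1\|^2+\|v_2\|^2)/2+\rho$, and therefore
$X\ge\bar X-\frac54K\rho$. The average is thus at least
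\[
  \bar X+\frac{1-\delta}{16}\rho^2-\frac54\delta K\rho
  \ \ge\ \bar X-8\delta^2K^2 ,
\]
which proves the claim.

For $\Run_J(0)$ we get $\Ex X\ge\frac58$, whereas $X\le2N'/2^J\le\frac18$ in the
absence of a hit. So a hit has probability at least $\frac14$. By Wald's identity
the expected cost is at most $4(2-\delta)^J\le128N'e^{-\delta J/2}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Take $V=\Psi(h)$, which is $K$-Lipschitz by \eqref{eq:pinch}. Let
$Z=\{h\le h_0/2\}$ and $\tau=\alpha(h_0/2)/L$. Outside $Z$ we have
$L\tau\le\alpha(h)\le\|\nabla f\|$, so one step lowers $h$ by at least
$\tau\alpha(h)/2$. Since $\Psi$ is concave, it lowers $V$ by at least $\tau/2$.
Finally, \eqref{eq:Psi} and $\alpha(h_0/2)\ge\alpha(h_0)/\sqrt2$ allow $N'=3N$.
\end{proof}

\section{An entropy of gaps, with bounded slope}\label{sec:entropy}

\subsection{The construction}

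For $y\in\R^n$ define the tail norms, their gaps, and the relative gaps:
\[
  r_s=\Bigl(1+\sum_{t\ge s}y_t^2\Bigr)^{1/2},\qquad
  a_s=r_s-r_{s+1}=\frac{y_s^2}{r_s+r_{s+1}},\qquad
  \omega_s=\frac{a_s}{r_s}.
\]
Here $r_{n+1}=1$. We shall often use
\begin{equation}\label{eq:omega}
  \omega_s\le\frac{y_s^2}{r_s^2}\le2\omega_s,\qquad
  \sum_{t<s}\omega_t\le\log\frac{r_1}{r_s}.
\end{equation}

Here is the idea. For a parameter $q>0$, consider the entropy
$r_1+\sum_sa_s\log(q/a_s)$. Its squared gradient norm is comparable to the
$\omega$-weighted sum of the squared deviations of $\log(q/a_s)$ from a running
average. By \eqref{eq:omega} and Cauchy--Schwarz, a gradient of norm $\gamma$ lets
that average drift by only $\gamma\sqrt{\log r_1}$. So the gradient cannot be small
if the gaps fall below $q$ by a factor much larger than
$\exp(\gamma\sqrt{\log r_1})$. This is the source of the rate in
Theorem~\ref{thm:main}. The entropy itself is not uniformly Lipschitz, however. We
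repair this by clipping each deviation, and by switching the sum off once the
deviations have used up a fixed budget.

Fix constants $0<\eta<1$, $M\ge2/\sqrt\eta$ and $A>4/\eta^2$, to be chosen in
Lemma~\ref{lem:grad}. Let $\sigma$ be smooth and odd, with $0\le\sigma'\le1$, equal
to the identity on $[-M,M]$ and constant on $[2M,\infty)$. Let $w$ be smooth and
nonincreasing, with $w=1$ on $(-\infty,A]$, $w=0$ on $[2A,\infty)$ and
$|w'|\le2/A$. Starting from $\nu_1=B_1=0$, put
\[
  \zeta_s=\sigma\Bigl(\log\frac q{a_s}-\nu_s\Bigr),\qquad
  \nu_{s+1}=\nu_s+\eta\,\omega_s\zeta_s,\qquad
  B_{s+1}=B_s+\omega_s\zeta_s^2 ,
\]
where $\zeta_s=\sigma(2M)$ if $a_s=0$. Finally, let
\[
  Q_s=\bigl(a_s+\eta(r_{s+1}-1)\omega_s\bigr)\zeta_s,\qquad
  P(y)=r_1+\sum_{s=1}^nw(B_s)\,Q_s .
\]
The coefficient of $\zeta_s$ in $Q_s$ lies in $[0,2a_s]$. The function $P$ is
$C^\infty$, because $\zeta_s$ is constant near any point where $a_s=0$, and it is
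even in each variable. By induction, the partial sums without $w$ are
\begin{equation}\label{eq:Ps}
  P_s:=r_1+\sum_{t<s}Q_t=r_1+\sum_{t<s}a_t(\nu_t+\zeta_t)+(r_s-1)\nu_s .
\end{equation}
In particular, $P$ is the entropy above when no clipping or switching occurs.

The gradient will be described by a second running average. With $\ell_1=0$, put
\[
  e_s=\nu_s+\zeta_s-\ell_s,\quad \ell_{s+1}=\ell_s+\omega_se_s,\quad
  m_s=\ell_s-\nu_s,\quad b_s^2=\sum_{t<s}\omega_te_t^2,\quad
  g_s=\frac{y_se_s}{r_s}.
\]
Note that $\zeta_s=e_s+m_s$.

\begin{lem}\label{lem:filter}
For all $s$,
\[
  |m_s|\le\min\{b_s/\sqrt\eta,\sqrt{B_s}\},\qquad
  \tfrac\eta2\sqrt{B_s}\le b_s\le2\sqrt{B_s},\qquad
  |\ell_s|\le b_s\sqrt{\log(r_1/r_s)} .
\]
\end{lem}

\begin{proof}
We can write $m_{s+1}$ as a convex combination in two ways:
\[
  m_{s+1}=(1-\eta\omega_s)m_s+\eta\omega_s\,\tfrac{1-\eta}{\eta}e_s
  =(1-\omega_s)m_s+\omega_s(1-\eta)\zeta_s .
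\]
Squaring, using convexity and summing gives
\[
  m_s^2+\eta\sum_{t<s}\omega_tm_t^2\le b_s^2/\eta,\qquad
  m_s^2+\sum_{t<s}\omega_tm_t^2\le B_s .
\]
This proves the first claim, and the second follows from $\zeta_t=e_t+m_t$ by the
triangle inequality. The third is Cauchy--Schwarz and \eqref{eq:omega}.
\end{proof}

\subsection{Derivatives}

Fix a unit vector $v$, and let dots denote derivatives in the direction $v$. In the
rest of this section, $C_0$ denotes numerical constants, while $C$ may depend on
$\eta,M,A$. Neither depends on $n$, $q$ or $y$. We assume that all $y_s\ne0$. This
is harmless: bounds on derivatives extend by continuity, and a vanishing coordinate
has $\partial_sP=g_s=0$ and can be deleted without changing the other quantities.

Put $p_s^2=v_s^2/y_s^2+1/(r_sr_{s+1})$, so that $p_s\ge1/r_s$. We have
$|\dot r_s|\le1$ and $|\ddot r_s|\le1/r_s$. So the first and second derivatives of
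$\log a_s$ and of $\log\omega_s$ are bounded by $C_0p_s$ and $C_0p_s^2$
respectively. Since $a_t\le y_t^2/r_t$ and
$a_t/(r_tr_{t+1})=1/r_{t+1}-1/r_t$, we also have
\begin{equation}\label{eq:key}
  \sum_{t<s}\omega_tp_t\ \le\ \sum_{t<s}a_tp_t^2\ \le\ \frac2{r_s},
  \qquad\qquad \sum_{t<s}\omega_tp_t^2\ \le\ \frac2{r_s^2}.
\end{equation}

Let $\sigma_s'$ be the value of $\sigma'$ at the argument defining $\zeta_s$. Then
\begin{equation}\label{eq:nudot}
  \dot\zeta_s=-\sigma_s'\Bigl(\frac{\dot a_s}{a_s}+\dot\nu_s\Bigr),\qquad
  \dot\nu_{s+1}=(1-\eta\omega_s\sigma_s')\dot\nu_s
  +\eta\Bigl(\dot\omega_s\zeta_s-\omega_s\sigma_s'\frac{\dot a_s}{a_s}\Bigr).
\end{equation}
The coefficient of $\dot\nu_s$ lies in $[0,1]$, so
$|\dot\nu_s|\le C_0\eta\sum_{t<s}\omega_tp_t(1+|\zeta_t|)$. We use this first with
$|\zeta_t|\le2M$, and then with $|\zeta_t|\le|e_t|+b_s/\sqrt\eta$ and
Cauchy--Schwarz. By \eqref{eq:key}, the results are
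\begin{equation}\label{eq:nubound}
  r_s|\dot\nu_s|\le C,\qquad r_s|\dot\nu_s|\le C_0(\eta+\sqrt\eta\,b_s).
\end{equation}
It follows that $|\dot\zeta_s|\le Cp_s$, and that
\begin{equation}\label{eq:Bdot}
  |\dot B_s|\ \le\ C\sum_{t<s}\omega_t|\zeta_t|p_t\ \le\ C/r_s .
\end{equation}

\begin{lem}\label{lem:formula}
For all $s$,
\[
  \dot P_s=\sum_{t<s}g_tv_t+(1-m_s)\dot r_s+(r_s-1)\dot\nu_s+\mathcal E_s,
\]
where, with $\Omega_s$ the sum of the $\omega_t$ over those $t<s$ for which
$|\zeta_t|\ge M$,
\[
  |\mathcal E_s|\le\sqrt{2\Omega_s}+\Omega_s\bigl(1+\max_{t<s}r_t|\dot\nu_t|\bigr).
\]
\end{lem}

\begin{proof}
Differentiating $r_t^2=y_t^2+r_{t+1}^2$ gives
$\dot a_t=y_tv_t/r_t-\omega_t\dot r_{t+1}$. Hence
\[
  (\nu_t+\zeta_t)\dot a_t+\ell_{t+1}\dot r_{t+1}-\ell_t\dot r_t
  =e_t(\dot a_t+\omega_t\dot r_{t+1})=g_tv_t .
\]
Also, by \eqref{eq:nudot},
$a_t(\dot\nu_t+\dot\zeta_t)=-\dot a_t+(1-\sigma_t')(\dot a_t+a_t\dot\nu_t)$.
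Insert both identities in the derivative of \eqref{eq:Ps}, and use
$\sum_{t<s}\dot a_t=\dot r_1-\dot r_s$. This gives the formula, with
$\mathcal E_s=\sum_{t<s}(1-\sigma_t')(\dot a_t+a_t\dot\nu_t)$. Only indices with
$|\zeta_t|\ge M$ contribute to this sum. The bound follows from
$|\dot a_t|\le\sqrt{2\omega_t}\,|v_t|+\omega_t$ and $a_t=\omega_tr_t$.
\end{proof}

\subsection{The gradient is never large}

\begin{lem}\label{lem:smooth}
We have $\|\nabla P\|\le C$ and $\|\nabla^2P\|\le C$ on $\R^n$.
\end{lem}

\begin{proof}
\emph{The Hessian.} Differentiating \eqref{eq:nudot} gives
$\ddot\nu_{s+1}=(1-\eta\omega_s\sigma_s')\ddot\nu_s+O(\omega_sp_s^2)$. So
$|\ddot\nu_s|\le C/r_s^2$ by \eqref{eq:key}. Consequently
$|\ddot\zeta_s|\le Cp_s^2$ and $|\ddot B_s|\le C/r_s^2$. Now $w(B_s)Q_s$ is the
product of $a_s$ with the three bounded factors $w(B_s)$, $\zeta_s$ and
$1+\eta(r_{s+1}-1)/r_s$. Each of these has first derivative $O(p_s)$ and second
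derivative $O(p_s^2)$. Hence $|\ddot P|\le1+C\sum_sa_sp_s^2\le C$.

\emph{The gradient.} Put $w_s=w(B_s)$ for $s\le n$, and $w_{n+1}=0$. These numbers
decrease from $w_1=1$, and summation by parts gives
\[
  \dot P=\sum_{s=1}^n(w_s-w_{s+1})\dot P_{s+1}+\sum_{s=1}^nw'(B_s)\dot B_sQ_s .
\]
Let $s^*$ be the last index $s\le n$ with $B_s\le2A$. Only $s\le s^*$ contribute,
and $B_{s^*+1}\le2A+4M^2$. For these $s$, the quantities $b_{s+1}$, $m_{s+1}$ and
$\Omega_{s+1}\le B_{s+1}/M^2$ are bounded by Lemma~\ref{lem:filter}. So
$|\dot P_{s+1}|\le C$ by Lemma~\ref{lem:formula}, \eqref{eq:omega} and
\eqref{eq:nubound}. The first sum, a convex combination, is therefore bounded.

For the second sum, put $Y_s=\sum_{t<s}\omega_t\zeta_t^2/r_t$. Cauchy--Schwarz in
\eqref{eq:Bdot}, together with \eqref{eq:key}, gives
$|\dot B_s|\le C(Y_s/r_s)^{1/2}$. Moreover
$\sum_{s\le s^*}a_sY_s\le B_{s^*}$, because $\sum_{s>t}a_s\le r_t$. Hence
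\[
  \sum_{s\le s^*}|\dot B_sQ_s|
  \le C\sum_{s\le s^*}(\omega_s\zeta_s^2)^{1/2}(a_sY_s)^{1/2}
  \le CB_{s^*+1}\le C.\qedhere
\]
\end{proof}

\subsection{The gradient detects the deviations}

Let $s_0$ be the least $s\le n$ with $b_s\ge1$, or $s_0=n+1$ if there is none. From
now on, $g$ denotes the vector with entries $g_t$ for $t<s_0$ and zeros elsewhere.
Writing $b=b_{s_0}$, we have $b\le\|g\|\le\sqrt2\,b$. In particular, $\|g\|<1$
forces $s_0=n+1$.

\begin{lem}\label{lem:grad}
The constants $\eta,M,A$ can be chosen, independently of $n$ and $q$, so that for
every $y$ and every $v$ supported on the indices $t<s_0$,
\[
  |\ip{\nabla P(y)-g}{v}|\ \le\ \tfrac1{100}\|g\|\,\|v\| .
\]
Moreover $\|\nabla P(y)\|\le C\|g\|$.
\end{lem}

\begin{proof}
Let $\|v\|=1$. For $t<s_0$ we have $b_t<1$. So $B_t\le4/\eta^2<A$, and near $y$,
\[
  P=P_{s_0}+\sum_{s\ge s_0}w(B_s)Q_s .
\]
We also have $|m_t|\le1/\sqrt\eta\le M/2$ for $t<s_0$, so that $|\zeta_t|\ge M$
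implies $|e_t|\ge M/2$. Thus $\Omega_{s_0}\le4b^2/M^2$. Treating the index $s_0-1$
separately gives also $\Omega_{s_0}\le4/M^2+1\le2$. By \eqref{eq:nubound},
$r_t|\dot\nu_t|\le C_0$ for $t<s_0$. Therefore
$|\mathcal E_{s_0}|\le C_0\sqrt{\Omega_{s_0}}\le C_0b/M$. Since $\dot r_{s_0}=0$,
Lemma~\ref{lem:formula} gives
\[
  |\dot P_{s_0}-\ip gv|\ \le\ (r_{s_0}-1)|\dot\nu_{s_0}|+C_0b/M .
\]
If $s_0=n+1$, the first term on the right vanishes and $P=P_{s_0}$, so it is enough
to take $M$ large.

Suppose that $s_0\le n$, so that $b\ge1$. For $s\ge s_0$, the quantities
$r_s,a_s,\omega_s$ do not vary in the direction $v$. By \eqref{eq:nudot},
$|\dot\zeta_s|\le|\dot\nu_s|\le|\dot\nu_{s_0}|$ for these $s$. Hence
$\sum_{s\ge s_0}|\dot Q_s|\le2r_{s_0}|\dot\nu_{s_0}|$, and
\[
  \sum_{s\ge s_0}a_s|\dot B_s|
  \le r_{s_0}|\dot B_{s_0}|+4M|\dot\nu_{s_0}|\sum_{t\ge s_0}\omega_tr_{t+1}
  \le r_{s_0}\bigl(|\dot B_{s_0}|+4M|\dot\nu_{s_0}|\bigr).
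\]
By \eqref{eq:nubound} and \eqref{eq:Bdot}, the right side is bounded by a constant
that does not involve $A$, since $\nu$ and $B$ do not. Using $|w'|\le2/A$,
$|Q_s|\le4Ma_s$ and the second bound in \eqref{eq:nubound}, we obtain
\[
  |\dot P-\ip gv|\ \le\ C_0\Bigl(\eta+\sqrt\eta\,b+\frac bM\Bigr)+\frac{C(\eta,M)}A .
\]
As $b\ge1$, this is at most $b/100$ if we choose $\eta$ small, then $M$ large, and
then $A$ large.

The last assertion follows from the first if $s_0=n+1$, and from
Lemma~\ref{lem:smooth} otherwise.
\end{proof}

We fix $\eta,M,A$ in this way, so all constants $C$ are again universal.

\section{The lower bound}\label{sec:lower}

In this section $0<\gamma\le\gamma_0$ and $R\ge R_0$, where $\gamma_0$ is a small
and $R_0$ a large universal constant. We use $P$ with
\begin{equation}\label{eq:q}
  q=50\gamma^2\exp\bigl(3+10\gamma\sqrt{\log(3R)}\bigr).
\end{equation}

\subsection{Adding a chain}

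The gradient of $P$ vanishes in every coordinate that is zero. We add a weak
penalty which, whenever a coordinate is large, pushes the next one away from zero.
The small coordinate so created has a gap far below $q$, and $P$ takes over.

Let $\beta_0$ be smooth, with $0\le\beta_0'\le\frac12$, $\beta_0=0$ on
$(-\infty,1]$ and $\beta_0=4$ on $[11,\infty)$. Put
$\beta(\cdot)=\gamma\beta_0(\cdot/\gamma)$. For $x\in\R^{n+1}$, with the convention
$x_0=11\gamma$, define
\[
  y_s=(x_s-\gamma)_+\quad(s\le n),\qquad
  k_s=\bigl(\beta(x_{s-1})-x_s-\gamma\bigr)_+\quad(s\le n+1),
\]
\[
  \Lambda(x)=\sqrt{\gamma^2+\|k\|^2},\qquad F(x)=P(y)-\gamma\Lambda(x).
\]
Since $P$ is even in each variable, the gradient of $x\mapsto P(y)$ is
$\nabla P(y)$, with a zero appended. With $\xi=k/\Lambda$, and the convention
$v_0=0$,
\begin{equation}\label{eq:Lambda}
  -\ip{\nabla\Lambda}{v}=\sum_s\xi_s\bigl(v_s-\beta'(x_{s-1})v_{s-1}\bigr),
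  \qquad \|\nabla\Lambda\|\le\tfrac32\|\xi\|\le\tfrac32 .
\end{equation}
Both $\xi$ and $\beta'$ are $C/\gamma$-Lipschitz. So $\nabla F$ is bounded and
Lipschitz, with universal constants. Note also that $0\le F(0)\le1$.

\begin{lem}\label{lem:chain}
There is a universal $c_0>0$ with the following property. For each
$\theta\in(0,1)$ there is $c_\theta>0$ such that, if $n\ge1$, $nq\le c_\theta R$,
$\|x\|\le2R$ and $x_{n+1}\le2\gamma$, then some $v$ with $\|v\|\le1$ satisfies
\[
  \ip{\nabla F(x)}v\ge c_0\bigl(\|\nabla F(x)\|+\gamma\bigr),\qquad
  v_{n+1}\ge0,\qquad \ip xv\le3\theta R .
\]
\end{lem}

\begin{proof}
Note that $r_1\le3R$. Since $\gamma^2\le q$, we can make
$3\gamma\sqrt{n+1}\le\theta R$ by taking $c_\theta$ small.

\emph{A radial estimate.} We first show that $\ip xg\le3\theta R\|g\|$. The indices
with $r_t\le\theta R$ contribute at most $\theta R\|g\|$ to $\ip yg$. Among the
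others, only those with $t<s_0$ and $e_t>0$ contribute positively. For such an
index, Lemma~\ref{lem:filter} gives
$|\nu_t|\le\sqrt{\log(3/\theta)}+1/\sqrt\eta$ and $\zeta_t=e_t+m_t>-M$. So
$a_t\le qe^{M-\nu_t}\le C_\theta q$, and $y_t^2\le2r_1a_t\le6C_\theta Rq$. For small
$c_\theta$, these $y_t^2$ add up to at most $\theta^2R^2$. Hence
$\ip yg\le2\theta R\|g\|$. Finally, $x_t=y_t+\gamma$ wherever $g_t\ne0$, which adds
at most $\gamma\sqrt n\,\|g\|$.

\emph{The case $\|g\|>10\gamma$.} Take $v=g/\|g\|$. By Lemma~\ref{lem:grad} and
\eqref{eq:Lambda}, $\ip{\nabla F}v\ge\|g\|/2$ and $\|\nabla F\|+\gamma\le C\|g\|$.

\emph{The case $\|g\|\le10\gamma$.} For small $\gamma_0$ we have $s_0=n+1$ and
$|m_t|\le\frac12$. By Lemma~\ref{lem:filter},
$\nu_t\le10\gamma\sqrt{\log(3R)}+\frac12$ for all $t$. If $y_t\le10\gamma$, then
$a_t\le50\gamma^2$, and \eqref{eq:q} gives $\zeta_t\ge2$. Therefore
\begin{equation}\label{eq:dense}
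  e_t\ge1\qquad\text{whenever }y_t\le10\gamma .
\end{equation}

Put $X=\gamma\|\xi\|$. We claim that $\|g\|+X\ge\gamma/2$. Let $s-1$ be the last
index in $\{0,\dots,n\}$ with $x_{s-1}\ge11\gamma$. If $x_s\le2\gamma$, then
$k_s\ge\gamma$, and so $X\ge\gamma/\sqrt2$. Otherwise $s\le n$, $y_s\ge\gamma$, and
$y_t\le10\gamma$ for all $t\ge s$. By \eqref{eq:dense},
\[
  \|g\|^2\ge\sum_{t\ge s}\frac{y_t^2}{r_s^2}=1-\frac1{r_s^2}
  \ge\frac{\gamma^2}{1+\gamma^2},
\]
which proves the claim.

It remains to show that the two terms of $\nabla F$ do not cancel. Put
$\tilde\xi_0=0$. Let $\tilde\xi_s=\xi_s+\beta'(x_{s-1})\tilde\xi_{s-1}$ if
$\xi_s>0$, and $\tilde\xi_s=0$ otherwise. Then $\tilde\xi\ge0$,
$\|\tilde\xi\|\le2\|\xi\|$, and $-\ip{\nabla\Lambda}{\tilde\xi}=\|\xi\|^2$. On the
support of $\tilde\xi$ we have $x_s<3\gamma$, so $\ip g{\tilde\xi}\ge0$ by
\eqref{eq:dense}. Lemma~\ref{lem:grad} and \eqref{eq:Lambda} now give
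\[
  \ip{\nabla F}{g+4\gamma\tilde\xi}\ \ge\ 0.99\|g\|^2-1.58\|g\|X+4X^2
  \ \ge\ \tfrac12\bigl(\|g\|^2+X^2\bigr).
\]
Take $v=(g+4\gamma\tilde\xi)/(\|g\|+8X)$. The first conclusion follows because
$\|\nabla F\|+\gamma\le4(\|g\|+X)$, and the second is clear. The third follows from
the radial estimate and
$\ip x{\tilde\xi}\le3\gamma\sqrt{n+1}\,\|\tilde\xi\|\le\theta R\|\tilde\xi\|$.
\end{proof}

\subsection{A hard saturated function}

\begin{prop}\label{prop:hard}
There is an integer
$n\ge cR\gamma^{-2}\exp(-10\gamma\sqrt{\log(3R)})$, a dimension
$d\le CR^4\gamma^{-6}$, and a $C^\infty$ function $E\colon\R^d\to[0,\infty)$ with
the following properties.
\begin{enumerate}
\item[(i)] $E$ has exactly one critical point. There $E=0$ and the Hessian is
positive definite.
\item[(ii)] $c\gamma^2\min\{E,1\}\le\|\nabla E\|^2\le C\min\{E,1\}$.
\item[(iii)] $\|\nabla^2E\|\le C$ everywhere, and $\|\nabla^2E\|\le C/E$ where
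$E\ge CR$.
\item[(iv)] $R\le E(0)\le CR$.
\item[(v)] Let $E$ be composed with a uniformly random orthogonal map. For any
algorithm that sees germs of this function, with probability at least $\frac12$,
the function is at least $\frac45E(0)$ at each of the first $n$ queries.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Construction.} We confine $-F$ to a ball, and attach a well that can only be
entered along the last coordinate. Let $u_1,\dots,u_{n+1}$ be orthonormal in
$\R^d$. For $z\in\R^d$ put $x_j=\ip z{u_j}$, $z_\parallel=x_{n+1}$ and
$z_\perp=z-z_\parallel u_{n+1}$. Let $\psi$ be the convex ramp with $\psi(0)=0$ and
$\psi'(s)=\min\{s_+/2,1\}$. Let $\chi$ be a smooth cutoff, equal to $1$ on $[0,2]$
and to $0$ on $[3,\infty)$. The function $\chi(\|z\|/R)F(x)$ has a universal
Lipschitz constant $C_1$. Put $C_2=C_1+2$, and
\begin{align*}
  H(z)&=C_2\,\psi(\|z\|-R)-\chi(\|z\|/R)F(x),\\
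  W(z)&=-z_\parallel+\psi\bigl(\sqrt{1+\|z_\perp\|^2}+2z_\parallel-8R\bigr),\\
  G(z)&=H(z)-C_3\,\psi\bigl(-W(z)-\gamma\bigr).
\end{align*}

The function $W$ is convex, and $W(0)=0$. It is minimal at $z^\circ=4Ru_{n+1}$,
where its value is $\frac14-4R$ and its Hessian has eigenvalues $2$ and $\frac12$.
So there is a universal $\rho_0\in(0,1]$ such that $\nabla^2W\succeq\frac14$ on the
ball $B(z^\circ,3\rho_0)$. By convexity, $\|\nabla W\|\ge\rho_0/4$ outside
$B(z^\circ,\rho_0)$. We fix
\[
  C_3=100C_2/\rho_0,\qquad \theta=c_0/(6C_3),\qquad
  n=\lfloor c_\theta R/q\rfloor .
\]
For large $R_0$ this $n$ is positive and obeys the stated lower bound.

The gradient of $G$ is bounded and Lipschitz, with universal constants. We have
$W\ge-z_\parallel$ and $W\ge z_\parallel+\|z_\perp\|-8R-1$. So the last term of $G$
vanishes unless $z_\parallel>\gamma$ and $\|z\|\le9R$. In particular
$G=C_2(\|z\|-R-1)$ for $\|z\|>9R$.

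\emph{The gradient of $G$.} We claim that $\|\nabla G\|\ge c\gamma$ outside
$B(z^\circ,\rho_0)$, and that $G$ is $1$-strongly convex on $B(z^\circ,3\rho_0)$.
There are three regions.

(a) Where $W\le-3$, we have $G=H+C_3W+\text{const}$. Outside $B(z^\circ,\rho_0)$
this gives $\|\nabla G\|\ge C_3\rho_0/4-2C_2\ge1$. The ball $B(z^\circ,3\rho_0)$
lies in this region, and $H=C_2\psi(\|z\|-R)$ is convex on it.

(b) Where $W>-3$ and $\|z\|\ge2R$, convexity gives
$\ip{\nabla W}z\ge W(z)-W(0)>-3$. So the radial derivative of $G$ is at least
$C_2-C_1-3C_3/(2R)\ge1$.

(c) Where $W>-3$ and $\|z\|<2R$, we have $W=-z_\parallel$, so $z_\parallel<3$, and
\[
  -\nabla G=\sum_j\partial_jF(x)\,u_j+\lambda_1u_{n+1}-\lambda_2\frac z{\|z\|},
  \qquad \lambda_1=C_3\psi'(z_\parallel-\gamma),\quad
  \lambda_2=C_2\psi'(\|z\|-R).
\]
Here $\lambda_2=0$ unless $\|z\|\ge R$. Suppose first that
$z_\parallel\ge2\gamma$. Since $\partial_{n+1}F=\gamma\xi_{n+1}\ge0$, the component
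of $-\nabla G$ along $u_{n+1}$ is at least
$z_\parallel(C_3/4-C_2/R)\ge\gamma$. Suppose next that $z_\parallel\le2\gamma$, and
put $\Gamma=\|\nabla F\|+\gamma$. Testing against $\sum_jv_ju_j$, with $v$ from
Lemma~\ref{lem:chain}, gives $\|\nabla G\|\ge c_0\Gamma-3\theta\lambda_2$. As
$\lambda_1\le C_3\gamma/2$, the triangle inequality gives
$\|\nabla G\|\ge\lambda_2-C_3\Gamma$. Adding $3\theta$ times the second inequality
to the first, we get $(1+3\theta)\|\nabla G\|\ge c_0\Gamma/2$. The claim follows.

\emph{Smoothing.} Let $\tilde G$ be the convolution of $G$ with a radial mollifier
of radius $c'\gamma$, and put $E=\tilde G-\min\tilde G$. For a small universal
$c'\le\frac14$, we have $|\tilde G-G|\le1$, we have $\|\nabla E\|\ge c\gamma$
outside $B(z^\circ,\rho_0)$, and $E$ is $1$-strongly convex on
$B(z^\circ,2\rho_0)$. Since $E$ is coercive, (i) follows. On the latter ball
$\|\nabla E\|^2\ge2E$, which gives the lower bound in (ii). The upper bound holds
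because $\nabla E$ is bounded and Lipschitz. For (iii), note that
$\|\nabla^2E\|\le C/\|z\|$ when $\|z\|\ge10R$, and that $E\le C(\|z\|+R)$.

We have $-1\le G(0)\le0$ and $G(z^\circ)\le3C_2R-3C_3R$. So $E(0)\ge2C_3R$, and
(iv) follows. Also $H\ge-3C_2R$ everywhere. Hence
\begin{equation}\label{eq:high}
  E(z)\ge E(0)-4C_2R\ge\tfrac45E(0)
  \qquad\text{if } z_\parallel\le\gamma\ \text{ or }\ \|z\|\ge10R .
\end{equation}

\emph{Hiding.} Composing $E$ with a random orthogonal map amounts to choosing the
frame $(u_j)$ uniformly at random, and does not change $\min\tilde G$. For
$1\le i\le n$, let $G_i$ be obtained from $G$ by deleting its last term and
replacing $x_j$ by $0$ for $j>i$. It depends only on $u_1,\dots,u_i$. If
$|x_j|<\gamma$ for all $j\ge i$, then $y_j=0$ for $j\ge i$ and $k_j=0$ for $j>i$,
both before and after the replacement. So $G=G_i$ at such a point. Consequently the
mollified functions $\tilde G$ and $\tilde G_i$ have the same germ at $z$ if
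\begin{equation}\label{eq:good}
  \|z\|\ge10R,\qquad\text{or}\qquad
  |\ip z{u_j}|<\gamma/2\ \text{ for all } j\ge i .
\end{equation}

Fix the random seed of the algorithm, and simulate it by answering its $i$th query
$z_i$ with the germ of $\tilde G_i-\min\tilde G$. Then $z_i$ depends only on
$u_1,\dots,u_{i-1}$. Given these, each $u_j$ with $j\ge i$ is uniform on the unit
sphere of a subspace of dimension at least $d-n$. By Chebyshev's inequality and a
union bound, \eqref{eq:good} fails for some $z_i$, $i\le n$, with probability at
most
\[
  \frac{400\,n(n+1)R^2}{\gamma^2(d-n)} .
\]
Since $n\le CR/\gamma^2$, this is at most $\frac12$ for some $d\le CR^4\gamma^{-6}$.
When there is no failure, the simulation coincides with the true run, and
\eqref{eq:high} applies to every query. This proves (v).
\end{proof}

\subsection{Passing to an arbitrary witness}

It remains to relabel the level sets of $E$, in the spirit of \cite[\S4.3]{S26}.
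Let $\Phi=\Psi^{-1}$. Then $\Phi'=\alpha\circ\Phi$, and
Definition~\ref{def:regular} together with \eqref{eq:Psi} gives
$0\le\Phi''(\rho)\le\Phi'(\rho)/\rho$. So $\Phi'(\rho)/\rho$ is nonincreasing, and
\begin{equation}\label{eq:Phi}
  \Phi''(\rho)\le\Phi'(\rho)/\rho\le\mu,\qquad
  \Phi(t\rho)\ge t^2\Phi(\rho)\quad(0\le t\le1).
\end{equation}
Moreover $\Phi(\rho)$ is a smooth function of $\rho^2$, with positive derivative.
Indeed, the function $\bar\alpha(s)=\alpha(s)/\sqrt s$ is smooth and positive on
$[0,\infty)$, and $\Psi(h)^2=4h\bigl(\int_0^1dt/\bar\alpha(ht^2)\bigr)^2$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Put $V=\sqrt{E+E^2}$. As a function of $E$, it has derivative $(1+2E)/(2V)$ and
second derivative $-1/(4V^3)$. By Proposition~\ref{prop:hard}, there are universal
$c_4,C_4$ such that $R\le V(0)\le CR$ and, away from the minimizer,
\[
  c_4\gamma\le\|\nabla V\|\le C_4,\qquad
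  \|\nabla^2V\|\le\frac CV+C\,\mathbf 1_{\{V\le CR\}} .
\]
Choose
\[
  \gamma=\frac{C_4}{c_4K},\qquad R=\frac N{C_5K^2},\qquad
  \lambda=\frac{\Psi(h_0)}{V(0)},\qquad
  f(z)=\Phi\Bigl(\lambda V\Bigl(\frac z{c_4\gamma\lambda}\Bigr)\Bigr),
\]
where $C_5\ge3$ is a universal constant fixed below. The hypotheses $K\ge K_0$ and
$L\ge CK^2\mu$, with $N\ge L/(2\mu)$, ensure that $\gamma\le\gamma_0$ and
$R\ge R_0$.

The function $f$ is $C^\infty$, since $V^2$ is. Its only critical point is a
nondegenerate minimizer, $f^*=0$, and $f(0)=h_0$. We have
$\|\nabla f\|=\alpha(f)\|\nabla V\|/(c_4\gamma)$, so \eqref{eq:pinch} holds. As
$\lambda R\le\Psi(h_0)$ and $\Phi'(\rho)/\rho$ is nonincreasing,
$\Phi'(C\lambda R)\le C\alpha(h_0)$. Also $1/\lambda\le CR\alpha(h_0)/h_0$ by
\eqref{eq:Psi}. With \eqref{eq:Phi}, we obtain
\[
  \|\nabla^2f\|\ \le\ CK^2\Bigl(\mu+\frac{\Phi'(C\lambda R)}\lambda\Bigr)
  \ \le\ CK^2\Bigl(\mu+\frac{RL}N\Bigr)\ =\ CK^2\mu+\frac{CL}{C_5}.
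\]
This is at most $L$ if we take $C_5$ large, and then the constant in the hypothesis
on $L$ large. So $f$, and its composition with any orthogonal map, is admissible in
Definition~\ref{def:problem}.

Germs of $f$ are determined by germs of $E$. Where $E\ge\frac45E(0)$ we have
$V\ge\frac45V(0)$, and so $f\ge\frac{16}{25}h_0>h_0/2$ by \eqref{eq:Phi}. By
Proposition~\ref{prop:hard}(v), every algorithm has expected cost at least $n/2$ on
some rotation of $f$. Finally, $R\gamma^{-2}$ is a universal multiple of $N$, and
$3R\le N$. Hence $n\ge cN\exp(-C\sqrt{\log N}/K)$ and $d=O(N^4)$.
\end{proof}

\section{What the conclusions say in three standard settings}\label{sec:consequences}

Say that a problem \emph{has cost $\mathcal T(N,K)$} if its dimension-free
randomized query complexity obeys the two bounds of Theorem~\ref{thm:main}, with
possibly different universal constants.

\begin{cor}[Stationary points of Lipschitz functions]\label{cor:stat}
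Consider functions with an $L$-Lipschitz gradient, $\|\nabla f\|\le K\varepsilon$
and $h(0)\le\Delta$. If $K\ge2K_0$ and $N:=L\Delta/\varepsilon^2\ge CK^2$, then
finding a point with $\|\nabla f\|\le\varepsilon$ has cost $\mathcal T(N,K)$.
\end{cor}

\begin{proof}
For the upper bound, apply Proposition~\ref{prop:upper} with $V=h/\varepsilon$,
$\tau=\varepsilon/L$ and $Z=\{\|\nabla f\|\le\varepsilon\}$. For the lower bound,
apply Theorem~\ref{thm:main} with $h_0=\Delta$, with $K/2$ in place of $K$, and with
$\alpha(s)^2=4\varepsilon^2s/(s+\Delta/2)$. Then $\mu=4\varepsilon^2/\Delta$, the
gradient is bounded by $K\varepsilon$, and it exceeds $\varepsilon$ wherever
$h>\Delta/2$.
\end{proof}

\begin{cor}[The linear phase]
In Definition~\ref{def:problem}, take $\alpha(s)^2=as/(b+s)$, with $h_0\ge2b$,
$K\ge K_0$ and $L\ge CK^2a/b$. Then reaching the region $h\le b$, where exponential
decay sets in, has cost $\mathcal T(Lh_0/a,K)$.
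\end{cor}

\begin{proof}
Reaching this region halves the gap, which gives the lower bound. Any point with
$\|\nabla f\|^2\le a/2$ lies in it, and $\|\nabla f\|\le K\sqrt a$. So the upper
bound follows from Proposition~\ref{prop:upper}, as in Corollary~\ref{cor:stat}.
\end{proof}

Taking $\alpha(s)=\sqrt{2\mu s}$ in Theorem~\ref{thm:main} gives the following.

\begin{cor}[Two-sided P\L{} functions]
Consider functions with an $L$-Lipschitz gradient and
$2\mu h\le\|\nabla f\|^2\le2K^2\mu h$. If $K\ge K_0$ and $L/\mu\ge CK^2$, then
halving the gap has cost $\mathcal T(L/\mu,K)$.
\end{cor}

The last two corollaries explain why reparametrization does not help an algorithm.
Passing from $h$ to $h+h^2$ does make the flow converge exponentially, but the
length of the linear phase comes back as the condition number.

\begin{rem}[Nonconvexity and high dimension are both needed]
Every $f$ in Definition~\ref{def:problem} has a minimizer within distance
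$\Psi(h_0)$ of the origin \cite[Lemma 3.5]{S26}. If $f$ is convex, as in logistic
regression, Nesterov's method \cite{Nesterov} and \eqref{eq:Psi} therefore halve the
gap in $O(1+\sqrt N)$ queries. In dimension $d$, that ball has a net of mesh
$\Psi(h_0)/(2K)$ with at most $(CK)^d$ points. One of them has
$\Psi(h)\le\Psi(h_0)/2$, hence $h\le h_0/2$. So for fixed $K$, no lower bound that
is a power of $N$ can hold in dimension $o(\log N)$.
\end{rem}

\section{Discussion}

The structure theory of \cite{BCR,S26} shows that smooth saturated and globally
P\L{} functions have the same shapes. Theorem~\ref{thm:main} shows that, under a
two-sided gradient bound, they also have the same worst-case cost, once that cost is
expressed through $N$ and $K$. The correction $\sqrt{\log N}/K$ has a common origin
in both proofs. There are about $\log N$ length scales, and a bound on the gradient
controls a sum of squares over these scales, while the gain is a plain sum.

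Some limits of the result should be kept in mind. The constant in the upper bound
is small, so random doubling is not offered as a practical method. The theorem is a
worst-case statement, and it does not apply directly to the LQR cost, whose gradient
blows up at the boundary of the stabilizing set. It also does not cover witnesses
that decay at infinity.

We leave three questions open.
\begin{enumerate}
\item Is the cost $N^{1-o(1)}$ for every fixed $K>1$? Our construction needs
$K\ge K_0$.
\item Can a deterministic algorithm attain the upper bound?
\item Does the lower bound persist when derivatives of all orders are uniformly
bounded, as they are for logistic regression? Our hard functions are $C^\infty$, but
we control only two derivatives.
\end{enumerate}

\end{document}
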